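# The Price of Centralized Accuracy: Communication-Constrained Inference on Trees, in the Plane and in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graphical model with $N$ binary hidden nodes and a noisy observation local to each, we ask how many bits per node must cross the edges of the graph to bring the expected cost within $\varepsilon N$ of the centralized optimum. We place no restriction on the potentials and assume no decay of correlations. The worst-case answer depends on dimension. On trees it is $\Theta(\log(1/\varepsilon))$. On two-dimensional lattices it is $\exp(\varepsilon^{-\Theta(1)})$, independent of $N$, and it remains independent of $N$ on all planar graphs. On three-dimensional lattices, for a fixed small $\varepsilon$, it is $N^{1/3}$ up to logarithmic factors. In that case no interactive strategy is essentially better than shipping every observation to a fusion center.

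## 1 Introduction

Belief Propagation (BP) [1] computes the maximum posterior-marginal (MPM) assignment of a tree-structured model by passing real numbers between neighbors. Kreidl and Willsky [2] asked how much of this performance survives when communication is scarce. They allowed one bit per edge and derived an offline algorithm that finds person-by-person optimal rules. Their work leaves open the underlying tradeoff: how much communication makes the loss small?

Existing answers are partial. Bounds on message errors in loopy BP are most informative for weak potentials, and they compare against BP rather than the optimal decision [3]. Bounded messages provably fail to reconstruct the root of a tree near its reconstruction threshold [4]. The closest positive result is due to El Alaoui and Montanari [5]. They show that local algorithms are asymptotically optimal on amenable graphs, including lattices of every dimension, for *almost every* amount of side information. This does not give a budget valid for all models, since a given model may sit at an exceptional noise level.

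We show that whether such a budget exists is decided by dimension. The boundary of a region with $K$ nodes carries about $K^{1-1/d}$ bits of information, while the evidence inside fluctuates by about $K^{1/2}$ bits. For $d\le2$, we use these fluctuations to prove that distant observations are nearly worthless in every model. For $d=3$, we construct a model in which the boundary controls a constant fraction of the decisions and is very expensive to learn. The comparison of the two exponents is the Imry–Ma principle of disordered systems [6], [7], [8].

Section 2 formulates the problem. Section 3 states the main theorem and proves the upper bounds, followed by the lower bounds. Section 4 discusses limitations and connections to other areas.

## 2 Variational Formulation

Let $\mathcal G$ be a connected graph on $N\ge2$ nodes. Write $J(\gamma)$ for the penalty of a strategy $\gamma$, $|\gamma|$ for the number of bits it transmits and $\bar J$ for the centralized optimum. We study the *communication budget*

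$$
B_{\mathcal G}(\varepsilon)=\sup_{\text{models on }\mathcal G}\ \min\big\{|\gamma|/N \;:\; J(\gamma)\le \bar J+\varepsilon N\big\}. \tag{1}
$$

### 2.1 Models and Penalty Function

Node $n$ has a hidden bit $X_n$ and an observation $Y_n$ with density $w_n(\cdot|x_n)$ relative to some reference measure. Let $\kappa_n$ be the total variation distance between $w_n(\cdot|0)$ and $w_n(\cdot|1)$. Fix $\kappa\in(0,1/4]$. Implied constants may depend on $\kappa$.

**Assumption 1** *The prior $p(x)$ is proportional to a product of nonnegative potentials on the cliques of $\mathcal G$, and $p(y|x)=\prod_n w_n(y_n|x_n)$. For decisions $U_n\in\{0,1\}$, the penalty is $J=\sum_nE[c_n(U_n,X_n)]$, where $0\le c_n\le1$ and $c_n\equiv0$ unless $\kappa_n\ge\kappa$.*

Thus nodes without sensors are allowed, but their decisions are not scored. The supremum in (1) is over all models satisfying Assumption 1.

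*Example 1:* Let $X$ be an Ising model with arbitrary couplings and fields. Let $Y_n$ be $\beta_nX_n$ plus standard Gaussian noise, with $\beta_n$ bounded away from zero, and let $c_n$ indicate $u_n\ne x_n$. Then $\bar J/N$ is the MPM bit error rate.

We write $\rho_n(F)$ for the least expected cost at node $n$ of a decision based on data $F$, so that $\bar J=\sum_n\rho_n(Y)$. If $\partial A$ denotes the nodes of $A$ having a neighbor outside $A$, the Markov property gives

$$I(X_A;X_{A^c})\le|\partial A|. \tag{2}$$

### 2.2 Communication Constraints

A strategy consists of a finite sequence of directed edges, with repetitions allowed, and the associated rules. At each step, the sender transmits one bit computed from its observation, the bits it has received and a shared random seed. At the end, each node decides from the same information. The strategies of [2] are a special case in which each edge is used at most once.

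The lattice $\mathcal L_d(L)$ has $h$ nodes at each site of $\{1,\dots,L\}^d$. Two nodes are adjacent when their sites coincide or are nearest neighbors. Here $h$ is a constant, so models on $\mathcal L_d(L)$ are nearest-neighbor fields with $h$ bits per site. The upper bounds hold for every fixed $h$. The lower bounds require $h$ to exceed an absolute constant.

## 3 Main Results

**Theorem 1** *For all sufficiently small $\varepsilon>0$, the following hold.*

*(a) The supremum of $B_{\mathcal G}(\varepsilon)$ over all trees is $\Theta(\log(1/\varepsilon))$.*

*(b) In two dimensions,*
$$\exp\big(\Omega(\varepsilon^{-1/7})\big)\le\sup_LB_{\mathcal L_2(L)}(\varepsilon)\le\exp\big(O(\varepsilon^{-14})\big).$$
*Moreover, every planar graph satisfies $B_{\mathcal G}(\varepsilon)\le\exp\exp(O(\varepsilon^{-5}))$.*

*(c) In three dimensions, with $\varepsilon$ fixed and $N=hL^3\to\infty$,*
$$\Omega\big(N^{1/3}/\log^5N\big)\le B_{\mathcal L_3(L)}(\varepsilon)\le O\big(N^{1/3}\log N\big).$$

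A two-node example already gives the lower bound in (a).

*Example 2:* Let $X_1=X_2$ be a fair bit, let $w_n(y|x)=(1+(2x-1)y)/2$ on $[-1,1]$, and score only the errors of node 1. The loss is the integral of $|y_1+y_2|/4$ over the set where node 1 misjudges the sign of $y_1+y_2$. Take a $b$-bit strategy and fix its seed at the best value. The transcript and decision then partition the square into at most $2^{b+1}$ product sets.

Put $m=2^{b+1}+1$ and cut $[0,1]$ into $4m$ equal intervals. For $i,j\le m$, draw $a_i$ uniformly from interval $4i-1$ and $a'_j$ uniformly from interval $4j-3$. Then $a_i>a'_j$ exactly when $i\ge j$. Two of the points $(a_i,-a'_i)$ share a product set, so the strategy errs at some $(a_i,-a'_j)$. Hence some fixed pair $(i,j)$ is misjudged with probability at least $m^{-2}$, and the loss is at least $m^{-2}(4m)^{-3}/4$. This forces $b=\Omega(\log(1/\varepsilon))$.

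### 3.1 Local Strategies on Trees and Planar Graphs

For the upper bounds it suffices to achieve loss $O(\varepsilon N)$ and then rescale $\varepsilon$. Information is measured in nats until Section 3.3.

**Lemma 1** *In a connected subgraph $R$ with $K$ nodes and diameter $\Delta$, every node $n$ can achieve cost $\rho_n(Y_R)+O(\varepsilon)$ using $O(K\Delta\log(K/\varepsilon))$ bits in total. If $\mathcal G$ is a tree, $O(K\log(K/\varepsilon))$ bits suffice.*

*Proof.* Put $\tau=\varepsilon/K$. Each node sends to a leader the bin of width $\tau$ containing $w_n(Y_n|1)/(w_n(Y_n|0)+w_n(Y_n|1))$. The leader draws a substitute observation from the measure $w_n(\cdot|0)+w_n(\cdot|1)$ conditioned on that bin. Given $X_n$, its law is within $\tau$ of that of $Y_n$ in total variation. The leader applies the optimal rules to the substitutes and returns the decisions.

On a tree, $X_R$ is Markov on $R$. Replace each likelihood by $(1-\tau)w_n(y|x)+\tau w_n(y|1-x)$, which changes the joint law on $R$ by at most $K\tau$. Run two-pass BP on $R$ for this model. Its log-likelihood-ratio messages are bounded by $K\log(1/\tau)$, and each update is 1-Lipschitz in each input. Rounding the messages toward zero to multiples of $\tau$ therefore changes each posterior log-odds by at most $K\tau$. ∎

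Taking $R=\mathcal G$ proves the upper bound in (c). For the other upper bounds we must show that small regions suffice.

Call $n$ *active* if $\kappa\le\kappa_n\le1-\varepsilon$. An inactive node either is not scored or can guess $X_n$ from $Y_n$ with error at most $\varepsilon$, so it loses at most $\varepsilon$. In Sections 3.1 and 3.2, sums over $n$ include only active nodes.

For active $n$, define the probability density
$$\nu_n=\min\{w_n(\cdot|0),w_n(\cdot|1)\}/(1-\kappa_n).$$
The *degraded* observation $Z_n$ equals $Y_n$ with probability $1-\delta$ and is otherwise a fresh sample from $\nu_n$. For inactive $n$, let $Z_n=Y_n$. For a node set $T$, let $Y_T^n$ be $Y_T$ with the coordinates preceding $n$ degraded.

Since $\nu_n\le w_n(\cdot|x)/\varepsilon$, degrading one coordinate has $\chi^2$-divergence at most $\delta^2/\varepsilon$. Thus, given $X$, the likelihood ratio $\Lambda$ for degrading at most $k$ coordinates satisfies

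$$E\Lambda^2\le e^{\lambda^2},\qquad \tfrac12E|\Lambda-1|\le\lambda,\qquad\text{where }\lambda=\delta\sqrt{k/\varepsilon}. \tag{3}$$

The next lemma is a discrete form of the area-theorem argument in [5], [9]. It holds for any law of $X$.

**Lemma 2** *Let $|T|\le k$ and $\beta\ge\lambda$. Suppose $V$ is finite-valued and, given $(X,O,V)$, the vector $Y_T$ has density $\prod w_n(\cdot|X_n)$. Then*

$$I(V;Y_T|O)-I(V;Z_T|O)\ge2\delta\kappa^2\sum_{n\in T}\big(\rho_n(O,Y_T)-\rho_n(O,V,Y_T^n)\big)_+^2 \tag{4}$$

$$\ge4\beta\delta\kappa^2\sum_{n\in T}\big(\rho_n(O,Y_T)-\rho_n(O,V,Y_T)-2\beta\big). \tag{5}$$

*Proof.* Degrade the coordinates in order. Let $O_n$ consist of $O$ and the coordinates of $Y_T^n$ other than $n$. Put $p=\Pr[X_n=1|O_n,V]$, $q=\Pr[X_n=1|O_n]$ and $w^t=(1-t)w_n(\cdot|0)+tw_n(\cdot|1)$.

Step $n$ lowers the information by $I(V;Y_n|O_n)-I(V;Z_n|O_n)$. The first term equals $E\,\mathrm{KL}(w^p\|w^q)$. By convexity of divergence, the second is at most $1-\delta$ times the first. By Pinsker's inequality, the drop is at least $2\delta\kappa^2E(p-q)^2$.

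The optimal cost based on $Y_n$ is a 1-Lipschitz function of the prior probability of $X_n=1$. Hence
$$\rho_n(O,Y_T^n)-\rho_n(O,V,Y_T^n)\le E|p-q|.$$
Since $\rho_n(O,Y_T)\le\rho_n(O,Y_T^n)$, this proves (4). For (5), use $z_+^2\ge2\beta z-\beta^2$ and the consequence $\rho_n(O,V,Y_T^n)\le\rho_n(O,V,Y_T)+\lambda$ of (3). ∎

A *$K$-division* partitions the edges into connected regions $R$ of at most $K$ nodes. Its boundary $S$ consists of the nodes shared by two or more regions. For every $K\ge2$ there is a $K$-division with $\sum_R|R\cap S|=O(N/K)$ on a tree, and with $\sum_R|R\cap S|=O(N/\sqrt K)$ on a planar graph [10].¹ If $S$ is this boundary or any superset of it, and $n\in T=R\setminus S$, the Markov property gives

$$\rho_n(X_{R\cap S},Y_T)=\rho_n(X_S,Y)\le\rho_n(Y). \tag{6}$$

**Proposition 1** *Every tree satisfies $B_{\mathcal G}(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* Take $K=\lceil\varepsilon^{-7}\rceil$. In each region apply (5) with $T=R\setminus S$, $V=X_{R\cap S}$, $O$ empty, $k=K$ and $\lambda=\beta=\varepsilon$. The left side is at most $|R\cap S|$. Summing over regions and using (6),
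$$\sum_{n\notin S}\big(\rho_n(Y_T)-\rho_n(Y)\big)\le2\varepsilon N+O(NK^{-1/2}\varepsilon^{-5/2})=O(\varepsilon N).$$
The nodes of $S$ may decide arbitrarily. Apply Lemma 1 in each region. ∎

On planar graphs, the required degradation is too large to be negligible in total variation. We compensate by choosing the scale carefully.

**Proposition 2** *Every planar graph satisfies $B_{\mathcal G}(\varepsilon)\le\exp\exp(O(\varepsilon^{-5}))$.*

*Proof.* Let $M=\lceil\varepsilon^{-2}\exp(\varepsilon^{-5})\rceil$ and $K_j=\lceil\varepsilon^{-7}\rceil^{j+1}$ for $0\le j\le M$. Take a $K_j$-division for each $j$, and let $S_j$ be the union of the boundaries of divisions $j,\dots,M$. The regions of division $j$ still satisfy $\sum_R|R\cap S_j|=O(N/\sqrt{K_j})$.

The sets $S_j$ decrease with $j$. By telescoping, there is a $j\ge1$ for which the nonnegative numbers
$$\Delta_n=\rho_n(X_{S_j},Y)-\rho_n(X_{S_{j-1}},Y)$$
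sum to at most $N/M$. Use division $j$, with $T=R\setminus S_j$, $V=X_{R\cap S_j}$ and $\delta=\varepsilon^{-2}K_j^{-1/2}$. Then (4) and Cauchy–Schwarz give

$$\sum_{n\notin S_j}\big(\rho_n(Y_T)-\rho_n(V,Y_T^n)\big)\le O(\varepsilon N). \tag{7}$$

Fix $n$. Let $E$ and $E'$ denote expectation when the observations in $T$ are distributed as $Y_T$ and $Y_T^n$, respectively. Let $q$ and $q'$ be the corresponding posterior probabilities of $X_n=1$ given these observations and $X_{S_{j-1}}$. Both depend only on $X_{S_{j-1}}$ and the observations in the component of $n$ in $\mathcal G-S_{j-1}$. That component has at most $K_{j-1}$ nodes, so (3) holds on it with $\lambda\le\varepsilon$. Comparing the two expectations of $\operatorname{sign}(q'-q)(X_n-q)$ yields $E'|q-q'|\le2\varepsilon$.

Extend $c_n(u,\cdot)$ affinely to $[0,1]$, and let $u$ be the optimal rule under $E$ based on $(V,Y_T)$. Its regret
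$$g=c_n(u,q)-\min_vc_n(v,q)$$
lies in $[0,1]$ and satisfies $Eg=\Delta_n$. On all of $T$, (3) holds with $\lambda^2=\varepsilon^{-5}$. Cauchy–Schwarz therefore gives $E'g\le\exp(\varepsilon^{-5}/2)\sqrt{\Delta_n}$. Consequently
$$
\begin{aligned}
\rho_n(V,Y_T^n)&\le E'c_n(u,q')\le E'g+E'\min_vc_n(v,q)+2\varepsilon\\
&\le\exp(\varepsilon^{-5}/2)\sqrt{\Delta_n}+\rho_n(Y)+3\varepsilon.
\end{aligned}
$$
The first terms sum to at most $\varepsilon N$. Combine this with (7), and apply Lemma 1 with $K\le K_M$. ∎

### 3.2 A Single Exponential on the Square Lattice

On a lattice we can use all scales together. We let the boundary of a region bend toward patches of unusually informative observations. If local decisions were poor, the region would acquire more information about its exterior than (2) permits. The geometry adapts Ding and Wirth's construction for the random field Ising model [8]. Their proof uses the monotonicity of that model, for which we substitute information inequalities.

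**Proposition 3** *For every $L$, $B_{\mathcal L_2(L)}(\varepsilon)\le\exp(O(\varepsilon^{-14}))$.*

*Proof.* Put $M=\lceil\varepsilon^{-14}\rceil$, $\ell=16^{3M}$, $a=M^{-1/2}$ and $\lambda=\varepsilon a$. If $L\le\ell$, apply Lemma 1 to the whole lattice. Otherwise tile it by squares of side $\ell$. Let $Q$ be the node set of a possibly incomplete tile, with site coordinates $(v_1,v_2)\in[0,\ell)^2$, and define
$$g_n=\rho_n(Y_Q)-\rho_n(Y_Q,X_{Q^c})\ge\rho_n(Y_Q)-\rho_n(Y).$$
By Lemma 1, it suffices to prove $\sum_{n\in Q}g_n=O(\varepsilon\ell^2)$.

*Step 1: the boundary.* Let $s_j=\ell/16^j$ for $1\le j\le M$. Draw independent uniform offsets $\xi\in[0,s_1)$ and $f_0\in[-\ell,2\ell]$. The level-$j$ intervals are the sets $\xi+s_j[i,i+1)$, $i\in\mathbb Z$, that meet $[0,\ell)$. Given a sign $\sigma_I=\pm1$ for each interval, define
$$f_j(t)=f_{j-1}(t)+a\sum_{I\text{ of level }j}\sigma_I\operatorname{dist}(t,I^c).$$
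Let $A$ be the nodes of $Q$ with $v_2\le f_M(v_1)$.

The *patch* $T_I$ of a level-$j$ interval consists of the nodes of $Q$ with $v_1$ in the middle half of $I$ and $|v_2-f_{j-1}(v_1)|\le as_j/8$. It is determined by the offsets and the signs of the ancestors of $I$. Over the patch, level $j$ moves the curve by at least $as_j/4$. All later curves and patches stay within $as_j/30$ of $f_j$. Hence the patches are disjoint, and $T_I$ lies inside $A$ if $\sigma_I=1$ and outside $A$ otherwise.

*Step 2: adaptive signs.* A level-$j$ patch $T$ has at most $k_j=has_j^2$ nodes. Put $\delta_j=\lambda\sqrt{\varepsilon/k_j}$. Let $W$ be the original channel from $X_T$ to $Y_T$, and let $W_\delta=\Lambda W$ be its degradation with parameter $\delta_j$.

Given $X$, (3) implies $E(\Lambda-1)^2\le2\lambda^2$, and hence $E(\Lambda-2)_+\le\lambda^2/2$. Choose $\tilde\Lambda(x_T,y_T)$ between $\min(\Lambda,2)$ and $2$ with conditional mean one. Define
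$$W_-=\tilde\Lambda W,\qquad W_+=(2-\tilde\Lambda)W.$$
These channels average to $W$, and each has $\chi^2$-divergence at most $6\lambda^2$ from $W$. Moreover, $W_-$ is within $\lambda^2$ of $W_\delta$ in total variation.

Call $\sigma_I$ *adaptive* if it is set to $-1$ with probability $\tilde\Lambda(X_T,Y_T)/2$. Start with all signs independent fair coins, and make them adaptive one at a time, from coarse to fine. Because the patches are disjoint, two facts hold at every stage:

- The signs are independent and fair, and they are independent of $X$ and the offsets.
- Given the offsets and signs, the observations are generated by $W_{\sigma_I}$ on each adaptive patch and by the original sensors elsewhere.

Let $\Phi=I(Y_A;X_{A^c}\mid\text{offsets, signs})$. Since $E|f_j'|\le a\sqrt M=1$, inequality (2) gives

$$0\le\Phi\le E|\partial A|=O(\ell). \tag{8}$$

The same slope bound gives $E\sum_I|\partial T_I|=O(\ell)$ on each level.

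*Step 3: one switch.* Consider the switch of $\sigma_I$, at level $j$, and put $T=T_I$. Let $H$ comprise the offsets and the ancestors' signs, and let $\Sigma$ comprise the remaining signs other than $\sigma_I$. Condition on $(H,\Sigma)$. Let $A_+$ be the region obtained with $\sigma_I=1$. Let $F(W')$ be $I(Y_{A_+};X_{A_+^c})$ when channel $W'$ is used on $T$.

The region obtained with $\sigma_I=-1$ excludes $T$, so its information is unaffected by the switch. By convexity of $F$, twice the increase in $\Phi$ is
$$F(W_+)-F(W)\ge F(W)-F(W_-).$$

By the chain rule and (2), the values of $F$ lie in an interval of length $|\partial T|$. Write $W_-$ and $W_\delta$ as mixtures having a common component of weight $1-\lambda^2$. Revealing which component was used increases the information by an amount between $0$ and $1$. Therefore
$$F(W_-)\le F(W_\delta)+\lambda^2|\partial T|+1.$$

Put $\theta_j=4\varepsilon\delta_j\kappa^2$. Apply (5) with $\beta=\varepsilon$, $O=Y_{A_+\setminus T}$ and $V=X_{A_+^c}$. The vector $Y_Q$ contains $Y_{A_+}$, while $(Y_Q,X_{Q^c})$ can be simulated from $(Y_{A_+},X_{A_+^c})$. Hence
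$$F(W)-F(W_\delta)\ge\theta_j\sum_{n\in T}\big(\rho_n(Y_Q|H,\Sigma)-\rho_n(Y_Q,X_{Q^c}|H,\Sigma)-2\varepsilon\big),$$
where a bar indicates the cost under the conditional law.

It remains to remove the conditioning. Average over $\Sigma$ given $H$. The first cost becomes $\rho_n(Y_Q,\Sigma|H)$, and the second becomes at most $\rho_n(Y_Q,X_{Q^c}|H)$. The vector $\Sigma$ has $O(16^M)$ entries, and none of them uses the observations in $T$. A second application of (5), given $H$, with $O=Y_{Q\setminus T}$ and $V=\Sigma$, gives
$$\theta_j\sum_{n\in T}\big(\rho_n(Y_Q|H)-\rho_n(Y_Q,\Sigma|H)-2\varepsilon\big)\le O(16^M).$$
Finally, conditioning on $H$ changes the channel on at most $M$ patches. It changes the law of $(X,Y)$ by at most $6M\lambda^2=6\varepsilon^2$ in divergence, and so changes each cost by at most $2\varepsilon$. Altogether, twice the increase in $\Phi$ is at least

$$\theta_jE\sum_{n\in T_I}(g_n-8\varepsilon)-\lambda^2E|\partial T_I|-O(16^M). \tag{9}$$

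*Step 4: summation.* Because the signs are independent of the offsets, each node of $Q$ lies in a level-$j$ patch with probability exactly $as_j/(24\ell)$. Also,
$$\sum_{j=1}^M\theta_j\frac{as_j}{24\ell}=\Theta\Big(\frac{\varepsilon^{5/2}M^{1/4}}{\ell}\Big)=\Theta\Big(\frac1{\varepsilon\ell}\Big).$$
The error terms in (9) total $O(M\lambda^2\ell+16^{2M})=O(\ell)$. Comparing with (8) yields $\sum_{n\in Q}(g_n-8\varepsilon)\le O(\varepsilon\ell^2)$. ∎

### 3.3 Necessary Communication

Let $d\in\{2,3\}$ and $D=2^d$. Logarithms are now base two, and the symbols of the preceding proofs are reused. The hidden variables will be the values in a Boolean circuit fed by independent fair bits. The circuit has two parts. An *amplifier* makes many decisions depend on a short vector $S$. A family of *links* makes $S$ recoverable from the observations, but only at a large cost in communication.

For a large integer $M$ and $0\le j\le M$, define
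$$
r_j=\begin{cases}CM\,2^j,&d=2,\\ C\,3^{\min(j,j_0)}4^{(j-j_0)_+},&d=3,\end{cases}
\qquad j_0=\lceil4\log_{4/3}M\rceil,\qquad N_j=D^jr_0.
$$
Then $r_j\le Dr_{j-1}/2$. For a large absolute integer $C$, the numbers
$$e_j=64N_j/r_j^2+2^{1-r_j/16}$$
sum to at most $0.001$. Write $r=r_M$. For $d=3$, we have $r=\Theta(4^M/M^4)$.

A level-0 block has $r_0$ independent fair *data bits*, which are also its output. Each is observed through an erasure channel with erasure probability $3/4$. Only data bits are scored, each by its error indicator.

A level-$j$ block concatenates the outputs of $D$ level-$(j-1)$ blocks and multiplies the result by a constant $\alpha_j$ in the field of order $2^{Dr_{j-1}}$. The first $t_j$ bits of the product are *checks*, observed without noise. The next $r_j$ bits are the block's output and are unobserved. The amplifier is one level-$M$ block. Let $S$ be its output and $O$ the collection of its observations.

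**Lemma 3** *The constants $\alpha_j,t_j$ can be chosen so that:*

*(i) $H(S|O)\ge0.74r$;*

*(ii) each data bit is determined by $(O,S)$ with probability at least $0.998$;*

*(iii) for any side information $V$ with $H(S|O,V)\ge0.2r$, decisions based on $(O,V)$ make at least $0.008N_M$ errors in expectation.*

*Proof.* Given the observations within a block, its output is uniform on a coset of a subspace determined by the erasure pattern. Changing one erasure changes the dimension of this *uncertainty space* by at most one. Let $\mu_j(p)$ be the mean dimension at erasure probability $p$.

Put $\delta=5r/(8N_M)$ and $P=[3/4-\delta,3/4]$. Then $P\subset[1/4,3/4]$ and $\delta N_j\le5r_j/8$. We maintain

$$|\mu_j(3/4)-0.75r_j|\le0.01r_j, \tag{10}$$

which holds for $j=0$. Set $t_j=\lfloor D\mu_{j-1}(3/4)-0.75r_j\rfloor$. By (10), $t_j\ge0$ and $t_j+r_j\le Dr_{j-1}$.

Let $\mathcal W$ be the direct sum of the children's uncertainty spaces and let $w=\dim\mathcal W$. Call the block *regular* if, on $\mathcal W$, the check map is surjective and the combined check-and-output map is injective. A regular block has uncertainty dimension $w-t_j$.

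For $p\in P$, the mean of $w-t_j$ lies in $[r_j/8,\,0.75r_j+1]$. Its variance is at most $N_j/4$ by the Efron–Stein inequality. Thus $r_j/16\le w-t_j\le15r_j/16$, except with probability $64N_j/r_j^2$.

For uniform $\alpha_j$, every nonzero vector has a uniform image, and every nonzero linear functional pulls back to a uniform functional. By union bounds, injectivity fails with probability at most $2^{w-t_j-r_j}$, and surjectivity with probability at most $2^{t_j-w}$. The block is therefore irregular with probability at most $e_j$.

Fix $\alpha_j$ so that this probability is at most $2e_j$, both at $p=3/4$ and on average over $P$. The left side of (10) is then at most $1+\sqrt{N_j}/2+2e_jr_j\le0.01r_j$. This completes the induction and proves (i).

In a regular block, the output and observations determine the children's outputs. A data bit is thus determined by $(O,S)$ whenever all blocks above it are regular. This proves (ii).

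If all those blocks are regular both with and without that bit erased, its erasure raises the top dimension by one. Since $p,1-p\ge1/4$, this event has probability at least $1-8\sum_je_j\ge0.992$ on average over $P$. Differentiating in $p$ and integrating over $P$ gives
$$\mu_M(3/4-\delta)\le0.76r-0.992\,\delta N_M=0.14r.$$
Now reveal each data bit independently with probability $4\delta/3$, which lowers the erasure probability to $3/4-\delta$. Subadditivity of entropy yields
$$H(S|O,V)\le0.14r+\frac{4\delta}{3}\sum_{\text{data bits }n}H(X_n|O,V).$$
Under the hypothesis of (iii), the average entropy of a data bit is at least $0.072$. This exceeds the binary entropy of $0.008$, so Fano's inequality gives (iii). ∎

For each coordinate $S_i$, build $k$ independent links. A link draws two uniform lists of length $m$ over an alphabet $\mathcal A$. If $S_i=1$, then with probability $1/4$ it overwrites a uniformly chosen entry of the second list by a uniformly chosen entry of the first. Only the resulting lists are observed, without noise. Let $A$ collect all first lists and $A'$ all second lists.

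Take $m=\Theta(2^M/M)$, with $m$ and $|\mathcal A|$ powers of two. A centralized observer declares $S_i=1$ when the two lists in one of its links share a symbol. The probability of any mistake is at most
$$r\big((3/4)^k+km^2/|\mathcal A|\big)\le0.001$$
for suitable $k,\log|\mathcal A|=O(M)$. By Lemma 3(ii),

$$\bar J\le0.003N_M. \tag{11}$$

**Lemma 4** *If parties holding $(O,A)$ and $A'$ run a deterministic $b$-bit protocol with transcript $\Pi$, then*
$$H(S|O,A,\Pi)\ge H(S|O)-r/2-b/m.$$

*Proof.* Fix $O$, and let $P_s$ be the law of $(A,\Pi)$ given $S=s$. We first show that

$$\mathrm{KL}(P_s\|P_{s'})\le b/m\qquad\text{whenever }s\le s'\text{ coordinatewise}. \tag{12}$$

Condition on the lists of all links where $s$ and $s'$ agree, which can only increase the divergence. Suppose $q$ links remain. Under $s$, their lists are independent and uniform. Each transcript corresponds to a product set $F\times G$, whose factors have uniform measures $\phi$ and $\psi$.

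Draw the first lists uniformly from $F$ and select one uniform entry from each. Let $f$ be the density of the result relative to the uniform measure on $\mathcal A^q$. Define $g$ from $G$ in the same way. Each entry is selected with probability $1/m$, so Shearer's entropy inequality and convexity give

$$E[f\log f]\le\frac1m\log\frac1\phi,\qquad E[g\log g]\le\frac1m\log\frac1\psi. \tag{13}$$

Let $\mathsf T$ be the averaging operator that independently keeps each coordinate with probability $1/4$ and otherwise resamples it. Reverse hypercontractivity [11, Corollary 1.11] states that $\|\mathsf Tg\|_{-1}\ge\|g\|_{1/2}$ for positive $g$, for every alphabet and dimension. It extends to nonnegative $g$ by continuity. Together with the variational formula for entropy and Jensen's inequality, it gives

$$
\begin{aligned}
-E[f\log\mathsf Tg]&\le E[f\log f]+\log E[1/\mathsf Tg]\\
&\le E[f\log f]-2\log E\sqrt g\le E[f\log f]+E[g\log g].
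\end{aligned} \tag{14}
$$

For first lists in $F$, the ratio $P_{s'}/P_s$ at this transcript is the average of $\mathsf Tg$ over the selections of one entry per list. By Jensen's inequality, (13) and (14), the divergence is at most $m^{-1}\sum\phi\psi\log(1/(\phi\psi))$, summed over transcripts. The sum is the entropy of the transcript, so (12) follows.

Given $O$, the vector $S$ is uniform on an affine space $\mathcal C$. The set $\mathcal U=\{s'\in\mathcal C:s'\ge S\}$ is a nonempty affine space of dimension at least $\dim\mathcal C-|S|$, where $|S|$ is the Hamming weight. By Bayes' rule,
$$-\log\Pr[S|O,A,\Pi]\ge\log\sum_{s'\in\mathcal U}\frac{P_{s'}}{P_S}\ge\log|\mathcal U|-\frac1{|\mathcal U|}\sum_{s'\in\mathcal U}\log\frac{P_S}{P_{s'}}.$$
Take expectations and use (12). Each $S_i$ is a linear function of fair bits, so $E|S|\le r/2$. ∎

**Lemma 5** *The circuit defines a model on $\mathcal L_d(L)$ with $L=O(2^MM^4)$ for $d=2$ and $L=O(2^M)$ for $d=3$. There are $2^M$ edge-disjoint cuts, each separating the amplifier and $A$ from $A'$.*

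*Proof.* Use gates of fan-in and fan-out at most two. It suffices to draw the circuit so that $O(1)$ gates and wires meet each site. Each gate, and each visit of a wire to a site, then becomes a node. Unused nodes are constant, and nodes not declared observed have no sensor. The prior is a product of conditional probabilities involving one site or two adjacent sites, so Assumption 1 holds.

In a cube of side $w$, any wires with $O(1)$ endpoints per boundary site can be routed with $O(1)$ congestion. First move every endpoint to the bottom face. From the top, go straight down. From height $z$ on a side, go $z$ steps inward and then down.

- For $d=2$, assign $O(1)$ wires to each height, and route each wire up, across and down.
- For $d=3$, greedily color the wires with $O(w)$ colors so that wires sharing a starting row or a finishing column differ. Assign $O(1)$ colors to each height. Route each wire up, along its starting row, along its finishing column and down.

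Thus a cube accommodates any circuit with $O(w^{d-1})$ gates placed on a face, and a chain of cubes carries $O(w^{d-1})$ wires.

The level-$j$ multiplier needs $O(r_j\log^2r_j)$ gates, by fast polynomial arithmetic [12]. Put $w_j=\lceil(r_j\log^2r_j)^{1/(d-1)}\rceil$. Inductively, draw a level-$j$ block in a cube of side $L_j$, with its outputs in a corner patch of side $w_j$ on one face. Start with $L_0=w_0$.

Place the $D$ children in the corners of a cube whose side is $2L_{j-1}$ rounded up to a multiple of $w_j$. Reflect them so that their outputs face outward. Surround this cube by a shell of cubes of side $w_j$, and route the outputs through the shell to a corner cube holding the multiplier. The shells are disjoint, so congestion does not accumulate. We have $L_j\le2L_{j-1}+3w_j$, and hence $L_M=O(2^M\sum_jw_j2^{-j})$. This has the stated order in both dimensions.

A link is a chain of $2m$ stages, one per list entry. Each stage has $O(M)$ gates and passes on $O(M)$ bits: the two chosen positions, the overwrite flag and the copied symbol. Draw it in a straight tube of width $O(M)$, with $2^M$ sites of bare wire between the two lists. Its length is $O(2^M)$. The $rk$ parallel tubes have total cross-section $O(rM^d)$, which fits in the stated size. Attach them to the amplifier through one further cube. The hyperplanes crossing the bare wires give the required cuts. ∎

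**Proposition 4** *In this model, every strategy with $J(\gamma)<\bar J+0.005N_M$ satisfies $|\gamma|\ge0.04\,rm2^M$.*

*Proof.* Fix the seed at its best value. Suppose at most $0.04rm$ bits cross one of the cuts, with transcript $\Pi$. Lemmas 3(i) and 4 give $H(S|O,A,\Pi)\ge0.2r$. All scored decisions are functions of $(O,A,\Pi)$, so Lemma 3(iii) gives $J(\gamma)\ge0.008N_M$. This contradicts (11). ∎

For $d=3$, choose the largest $M$ for which the construction fits in the given lattice. Both $N$ and $N_M$ are then $\Theta(8^M)$. For all $\varepsilon$ below a positive constant, Proposition 4 requires
$$\Omega(2^M/M^5)=\Omega(N^{1/3}/\log^5N)$$
bits per node.

For $d=2$, take $N=\Theta(4^MM^8)$, while $N_M=\Theta(4^MM)$. Proposition 4 applies with $M$ a small constant multiple of $\varepsilon^{-1/7}$, and it requires $\Omega(2^M/M^8)$ bits per node. This completes the proof of Theorem 1. ∎

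## 4 Discussion

The program of [2] seeks near-centralized performance from a constant number of bits per node. Theorem 1 shows that this is attainable, to any fixed accuracy, for every model on a tree, a planar graph or a two-dimensional lattice. It can fail by a polynomial factor in three dimensions. In particular, the almost-everywhere locality found in [5] has a uniform counterpart in our setting for $d\le2$, and has none for $d=3$.

The results have several limitations. Firstly, they concern additive costs and online bits. We treat neither the word error rate nor the offline effort of designing the rules. Secondly, the exponents in (b) do not match, and we do not know whether general planar graphs require the second exponential. Thirdly, the hard models use unobserved nodes and some noiseless sensors. Whether the same lower bounds hold with an identical Gaussian sensor at every node remains open.

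Our proofs draw on several other areas. The rounding of first-order transitions in two dimensions is due to Aizenman and Wehr [6]. Dario, Harel and Peled [7] obtained a doubly logarithmic rate for spatial averages in general spin systems, analogous to the rate in Proposition 2. The links are a planted version of set intersection under a product distribution [13], and reverse hypercontractivity has previously given communication lower bounds for correlation testing [14]. The three-dimensional wiring follows Kolmogorov and Barzdin [15], and summing two-party bounds over cuts goes back at least to Tiwari [16].

## Footnotes

¹ In a rooted tree, repeatedly take a lowest node with at least $\lfloor K/2\rfloor$ edges below it, and detach just enough of its branches to reach that count. This gives $O(N/K)+1$ regions. Their incidence graph with the boundary nodes is a tree, which gives the stated bound. Frederickson [10] divides a planar graph of degree at most three into $O(N/K)$ regions, each with at most $K$ nodes and $O(\sqrt K)$ boundary nodes. For larger degrees, replace nodes by cycles, divide, and contract the cycles. Splitting regions into connected components does not increase the boundary count. If $K\ge N$, use one region.
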